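\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eqdef}{\triangleq}
\newcommand{\algbox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}

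\title{The Time Complexity of Sparsity Regret Bounds\\ in Online Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear regression with $d$ features, a regret of order $s\ln(dT)$ against all $s$-sparse linear combinations can be guaranteed on every sequence of length $T$. The direct way to obtain it is to enumerate about $d^s$ supports. We show that the cost of such a \emph{sparsity regret bound} is governed by the $s$-SUM problem.

First, any algorithm for $s$-SUM yields a randomized forecaster that has a sparsity regret bound and essentially the same running-time exponent in $d$. In particular, when $T=d^{o(1)}$, a regret of order $s\ln(dT)$ is attainable in time $d^{(1+\epsilon)\lceil s/2\rceil}$. Features and observations need only be bounded, and the leading constant is $1$. Conversely, any forecaster with regret $C(s)\ln(dT)$, for any function $C$, yields an algorithm with essentially the same exponent that tells solvable instances of $s$-SUM from instances with a random target. Both reductions are unconditional. For every $s$ such that meet-in-the-middle is optimal for planted $s$-SUM, the exponent of sparsity regret bounds is therefore exactly $\lceil s/2\rceil$. We also derive a sharp sparsity oracle inequality, at the same reduced cost, for regression with an arbitrary random design.
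\end{abstract}

\section{Introduction}

Sparsity makes prediction possible when the features far outnumber the observations. If some combination of $s$ features out of $d$ predicts well, one can do almost as well at a statistical price proportional to $s\ln d$. \citet{Ger13} showed that this requires no stochastic model. His algorithm SeqSEW has a regret proportional to $s$, and logarithmic in the other parameters, on every individual sequence.

The computational price is much less well understood. SeqSEW integrates against a distribution on $\R^d$ that is not log-concave. \citet{Ger13} suggested approximating the integral by Langevin Monte Carlo, as in \citet{DT12}, but no running-time guarantee was given. The same regret can be obtained by aggregating one ridge forecaster per support, at a cost of about $d^s$. In this paper we ask how much of this exhaustive search is needed.

\subsection{The Cost of a Sparsity Regret Bound}

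At each round $t$, a forecaster sees a feature vector $\bphi(x_t)\in[-1,1]^d$, predicts $\wh y_t$, and observes $y_t\in[-1,1]$. Let $\cB(s,U)$ be the set of vectors of $\R^d$ with at most $s$ non-zero coordinates and $\ell^1$-norm at most $U$. We say that the forecaster satisfies a \emph{sparsity regret bound at level $s$} if, on all sequences,
\begin{equation}\label{eq:srb}
\E\left[\sum_{t=1}^T (y_t-\wh y_t)^2\right]\leq \min_{\bu\in\cB(s,U)}\sum_{t=1}^T\bigl(y_t-\bu\cdot\bphi(x_t)\bigr)^2+C\ln(2dTU)~.
\end{equation}
The expectation is over the forecaster's own randomness, and $C$ may depend on $s$. SeqSEW achieves $C=O(s)$. Let $\alpha(s)$ be the infimum of the exponents $a$ such that \eqref{eq:srb} can be achieved in time $d^a$ times a polynomial in $T$ and $U$. Exhaustive search gives $\alpha(s)\leq s$.

In the $s$-SUM problem, one is given $s$ lists of $n$ integers and a target, and must pick one integer per list so that the sum equals the target. Let $\sigma(s)$ be the exponent of $n$ in the time complexity of this problem. Let $\sigma^*(s)$ be the exponent of the easier task of accepting every target that is a sum while rejecting most targets. Our main result (Theorem~\ref{thm:main}) is that, for all $s\geq2$,
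\begin{equation}\label{eq:sandwich}
\sigma^*(s)\ \leq\ \alpha(s)\ \leq\ \sigma(s)\ \leq\ \lceil s/2\rceil~.
\end{equation}
The last inequality is the classical meet-in-the-middle bound \citep{HS74}. The other two are new and have the following consequences.
\begin{itemize}
\item In high dimension, roughly the square root of exhaustive search suffices. The exponent $(1+\epsilon)\lceil s/2\rceil$ is attained with $C=O_\epsilon(s)$, which is the order of the regret of SeqSEW (Corollary~\ref{cor:sparse}).
\item Any implementation of SeqSEW that preserves its guarantee, and any substitute for it, solves planted $s$-SUM with the same exponent. A similar conclusion holds if the logarithm in \eqref{eq:srb} is raised to any power below $2$ (Corollary~\ref{cor:square}).
\end{itemize}

\subsection{Related Works in the Stochastic Setting}

Polynomial-time estimators such as the Lasso reach the fast rate $(s\ln d)/T$ under conditions on the design \citep{BRT09}. \citet{CMS25} replace these conditions with the assumption that the support is random. For worst-case supports and a Gaussian design with arbitrary known covariance, \citet{KKMR23} gave the first improvement over exhaustive search, by a fixed power of $d$. Corollary~\ref{cor:batch} below roughly halves the exponent, for an unknown bounded design and a misspecified model.

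Many lower bounds concern algorithms that must output a sparse vector \citep{ZWJ14,FKT15}. For that problem, \citet{HIM18} used $s$-SUM, and \citet{GV21} used other fine-grained hypotheses. Such results do not restrict a forecaster that may output any real number. For unrestricted estimators, \citet{BDT24} and \citet{KKMR24} derived from sparse PCA that about $s^2$ samples are needed in polynomial time. Their gap is a function of $s$ alone, so it does not constrain the exponent $\alpha(s)$.

\subsection{Previous Works in the Framework of Individual Sequences}

The ridge forecaster of \citet{Vovk01} and \citet{AW01} is efficient, but its regret is linear in $d$. \citet{QRZ24} refined the bounds of \citet{Ger13} when the design is known in advance. \citet{FKK16} proved a hardness result in a different game, where the forecaster reads only a few features per round, and \citet{KKLP17} gave efficient algorithms for that game under restricted isometry. To our knowledge, \eqref{eq:sandwich} contains the first substantial improvement over exhaustive search for \eqref{eq:srb}, and the first lower bound on its exponent.

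The inequality $\alpha(s)\leq\sigma(s)$ does not follow from a general principle. \citet{HK16} and \citet{FHQR24} showed that access to an offline optimizer or estimator does not in general make online prediction efficient. Moreover, an $s$-SUM solver handles a single linear equation, whereas the cumulative square loss is a quadratic function of the chosen features.

\subsection{Ideas of the Proofs}

The upper bound rests on a dichotomy. If the current predictions have a large regret, then the horizon can be cut into a few intervals on each of which the best comparator is correlated with the residuals. Consider a set of candidates at the start of one interval. If a noticeable fraction of them are useful on that interval, a random candidate improves the predictions. Otherwise, at the end of the interval, a few \emph{linear} equations discard nearly all candidates and keep the best comparator. The second case can occur only a bounded number of times. The candidate sets are always solution sets of linear equations, so an $s$-SUM solver can sample from them.

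Several known tools enter this argument. Discarding candidates is in the spirit of the halving algorithm \citep{Lit88}. We test distances by rounded random projections, as in locality-sensitive hashing \citep{IM98,DIIM04}, and we sample by the isolation method of \citet{VV86}. Stacking weak improvements is a form of online boosting \citep{BHKL15}. Boosting was also used for sparse regression by \citet{KKMR23}.

For the converse, we encode the target of an $s$-SUM instance as a regression function. A forecaster satisfying \eqref{eq:srb} learns this function unusually fast whenever the target is a sum. As in the converse theorems of universal coding \citep{Ris84,MF95}, this can happen for only a tiny fraction of all targets. The use of a learner to refute random instances follows \citet{DLS14}, and guessing carries is a standard device for $s$-SUM \citep{ALW14}.

\subsection{Outline of the Paper}

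Section~\ref{sec:setting} gives the definitions and states the main theorem. Section~\ref{sec:upper} builds a forecaster from a $k$-SUM solver, and Section~\ref{sec:lower} proves the converse. Section~\ref{sec:batch} treats random design and lists the questions that remain open. Three standard tools are collected in the appendix.

\section{Setting and Notations}\label{sec:setting}

We use the protocol of Figure~\ref{fig:protocol}. The sequence is arbitrary but fixed in advance, so it does not depend on the forecaster's random choices. Other known ranges for the features and observations reduce to $[-1,1]$ by rescaling.

\begin{figure}[ht]
\algbox{
\textbf{Known to the forecaster}: positive integers $d$, $T$, $U$, and $s\leq d$.

\smallskip
\textbf{Fixed and hidden}: a sequence $(x_t,y_t)_{1\leq t\leq T}$ in $\cX\times[-1,1]$.

\smallskip
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
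\item the forecaster reads the features $\bphi(x_t)=(\phi_1(x_t),\dots,\phi_d(x_t))\in[-1,1]^d$;
\item it outputs $\wh y_t\in[-1,1]$, possibly at random;
\item it reads $y_t$ and suffers the loss $(y_t-\wh y_t)^2$.
\end{enumerate}}
\caption{The prediction protocol.}\label{fig:protocol}
\end{figure}

\subsection{Three Exponents}

Running times are measured on a standard randomized RAM and include the time to read the input. The data are rationals with a common denominator, and $p$ bounds the bit length of each input number. The running time of a forecaster is its total over the $T$ rounds. In the following definitions $s$ is fixed, and the constant $C$ may depend on $s$ and $a$.

\begin{itemize}
\item $\alpha(s)$ is the infimum of all $a$ such that, for some $C$, some forecaster satisfies \eqref{eq:srb} and runs in time $Cd^a(TUp)^C$.

\item An \emph{$s$-SUM solver} receives $s$ lists of $n$ integers and a target. If the target is a sum of one element from each list, it finds such elements with probability at least $2/3$. We let $\sigma(s)$ be the infimum of all $a$ such that some solver runs in time $Cn^ap^C$.

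\item An \emph{$s$-SUM filter modulo $Q$} receives $s$ lists of $n$ elements of $\Z/Q\Z$ and a target. If the target is a sum of one element from each list, it accepts with probability at least $2/3$. For any lists and a uniformly random target, it accepts with probability at most $1/3$. We let $\sigma^*(s)$ be the infimum of all $a$ such that, for some $C$, there is a filter modulo $2^{\lceil C\log_2 n\rceil}$ that works for all large $n$ and runs in time $Cn^a$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $s\geq2$, we have $\sigma^*(s)\leq\alpha(s)\leq\sigma(s)\leq\lceil s/2\rceil$.
\end{theorem}

In \emph{planted $s$-SUM}, the lists are uniformly random and one must tell a uniform target from the sum of one random element per list. This problem and close variants serve as hardness assumptions in cryptography \citep{LLV19,ASSVV24}. A filter solves it with advantage $1/3$. Hence $\alpha(s)=\lceil s/2\rceil$ for every $s$ such that planted $s$-SUM requires time $n^{\lceil s/2\rceil-o(1)}$ at all polynomially large moduli. Theorem~\ref{thm:main} does not depend on this hypothesis: any faster worst-case solver gives a faster forecaster.

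\subsection{Some Notations}

Sequences indexed by time are vectors of $\R^T$, with the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$. For an interval $I$ of rounds, $a\one_I$ equals $a$ on $I$ and $0$ elsewhere. We set $\ip{a}{a'}_I\eqdef\ip{a\one_I}{a'}$ and $\norm{a}_I\eqdef\norm{a\one_I}$. The projection of $x\in\R$ onto $[-B,B]$ is written $[x]_B$. Unless stated otherwise, random draws are uniform and mutually independent.

\section{Sparsity Regret Bounds From a $k$-SUM Solver}\label{sec:upper}

We first treat a problem of prediction with expert advice. Sparse linear regression follows in Section~\ref{sec:sparse}.

\subsection{Competing With All Sums of $k$ Experts}

Suppose that we have $k\geq2$ lists of $n$ experts. An expert is a sequence $a\in\R^T$, fixed in advance, whose coordinate $a_t$ is revealed at the start of round $t$. A \emph{tuple} $z=(a^1,\dots,a^k)$ is a choice of one expert per list, and it predicts $a^1_t+\dots+a^k_t$. There are $N\eqdef n^k$ tuples. The experts need not be bounded, so a good tuple may rely on large cancellations.

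Our algorithm depends on an integer $L\geq1$, which trades regret for time. We set
\begin{equation}\label{eq:params}
K\eqdef5(5k)^L,\qquad \lambda\eqdef\frac1{16LK^2},\qquad \gamma\eqdef\frac1{(16LK)^2},\qquad J\eqdef\Bigl\lceil\frac2\gamma\ln(2T)\Bigr\rceil,
\end{equation}
\[
m\eqdef2N^{1/L},\qquad M_0\eqdef\bigl\lceil480k(2+\log_2N)(120k^2)^L\,T^{L+1}N^{2/L}\bigr\rceil,\qquad M\eqdef1+LM_0~.
\]
We let $b$ be the least integer such that $(5k)^{bL}\geq2m$.

The building block, called a \emph{trial}, proposes corrections to a sequence of predictions $w\in[-1,1]^T$ that is revealed online. Let $r\eqdef y-w$ be the residual. For a tuple $z=(a^1,\dots,a^k)$, put $\delta^1\eqdef a^1-w$ and $\delta^i\eqdef a^i$ for $i\geq2$. Then
\[
\Delta^z\eqdef\delta^1+\dots+\delta^k
\]
is the difference between the predictions of $z$ and $w$. For $g\in\R^T$ and $\omega>0$, define
\begin{equation}\label{eq:hash}
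H_{g,\omega}(z)\eqdef\sum_{i=1}^k\Bigl\lfloor\frac{k\ip{g}{\delta^i}}{\omega}\Bigr\rfloor~,\qquad\text{so that}\qquad H_{g,\omega}(z)\leq\frac{k\ip{g}{\Delta^z}}{\omega}<H_{g,\omega}(z)+k~.
\end{equation}
An equation $H_{g,\omega}(z)=v$ is \emph{additive}: its left-hand side is a sum of $k$ integers, the $i$-th of which depends only on $a^i$. By Lemma~\ref{lem:sample} in the appendix, one call to a $k$-SUM solver samples from the solution set of any system of additive equations.

A trial is described in Figure~\ref{fig:trial}. The full algorithm, which we call SumBoost, is described in Figure~\ref{fig:boost}. Both run online, since the set $A_j$ depends only on rounds $1,\dots,t_{j-1}$.

\begin{figure}[ht]
\algbox{
\textbf{Before the first round}:
\begin{itemize}\itemsep0pt
\item Draw $D\in\{1,\dots,5T\}$ and set $\theta\eqdef D^2/(16L)$.
\item Draw $t_1,\dots,t_L\in\{1,\dots,T\}$. Set $t_0\eqdef0$ and $I_j\eqdef\{t_{j-1}+1,\dots,t_j\}$. If the $t_j$ are not strictly increasing, output $L$ zero sequences and stop.
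\item Draw $v_1,\dots,v_L\in\{1,\dots,12k\}$.
\item For $j\leq L$ and $\beta\leq b$, draw $v_{j,\beta}\in\{-2k+1,\dots,k\}$. Also draw $g_{j,\beta}$, distributed as a uniform point of $[-1,1]^T$ whose coordinates are rounded toward zero to multiples of $1/(10KT)$.
\end{itemize}
A tuple $z$ \emph{passes test $j$} if
\[
H_{r\one_{I_j},\,\theta}(z)=v_j\qquad\text{and}\qquad H_{g_{j,\beta}\one_{I_j},\,D}(z)=v_{j,\beta}\quad\text{for all }\beta\leq b~.
\]
Let $A_j$ be the set of tuples that pass tests $1,\dots,j-1$. Thus $A_1$ contains all tuples.

\medskip
\textbf{For} $j=1,\dots,L$: just before round $t_{j-1}+1$, sample a tuple $z_j$ from $A_j$ by Lemma~\ref{lem:sample}. Output the correction $e^j\eqdef\Delta^{z_j}\one_{I_j}$, or $e^j\eqdef0$ if no tuple is returned.}
\caption{One trial on the predictions $w$.}\label{fig:trial}
\end{figure}

\begin{figure}[ht]
\algbox{
Layer $0$ predicts $w^{(0)}\eqdef0$. For $\ell=0,\dots,J-1$, layer $\ell+1$ uses its own randomness and does the following.
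\begin{enumerate}\itemsep0pt
\item It runs $M_0$ independent trials on $w^{(\ell)}$.
\item It forms $M$ sequences: $w^{(\ell)}$ itself, and $\bigl([w^{(\ell)}_t+\lambda e_t]_1\bigr)_{t\leq T}$ for each of the $LM_0$ corrections $e$.
\item It aggregates them by exponential weighting (Lemma~\ref{lem:ewa}), which gives $w^{(\ell+1)}$.
\end{enumerate}
\textbf{At round $t$}: evaluate the layers in increasing order and predict $\wh y_t\eqdef w^{(J)}_t$.}
\caption{The algorithm SumBoost.}\label{fig:boost}
\end{figure}

\begin{theorem}\label{thm:sums}
For all experts and all $y\in[-1,1]^T$, SumBoost satisfies
\[
\E\bigl[\norm{y-\wh y}^2\bigr]\leq\min_{(a^1,\dots,a^k)}\norm{y-a^1-\dots-a^k}^2+\frac{21}{\gamma}\ln M~.
\]
The last term is at most $C_{k,L}\ln(2NT)$, where $C_{k,L}$ depends only on $k$ and $L$. For fixed $k$ and $L$, the algorithm makes at most $JM$ calls to a $k$-SUM solver, on lists of $n$ integers with $\mathrm{poly}(p,\ln T,\ln N)$ bits. The rest of the computation takes time $nM\,\mathrm{poly}(p,T,\ln N)$.
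\end{theorem}

Since $2$-SUM is solved by sorting, one can for example compete with all $n^2$ sums of two experts, with regret $O_\epsilon(\ln(2nT))$, in time $n^{1+\epsilon}\,\mathrm{poly}(p,T)$.

The theorem rests on the next lemma. It says that a trial has a fair chance of removing a fixed fraction of the regret.

\begin{lemma}\label{lem:trial}
Fix $w\in[-1,1]^T$ and a tuple $z^*$. Let $R\eqdef\norm{r}^2-\norm{r-\Delta^{z^*}}^2$ be the regret of $w$ against $z^*$. If $R\geq16L^2$, then with probability at least $1/M_0$ a trial on $w$ outputs a correction $e$ such that
\[
\norm{r-\lambda e}^2\leq\norm{r}^2-\gamma R~.
\]
\end{lemma}

\begin{proof}[Proof (of Lemma~\ref{lem:trial})]
Write $\Delta^*\eqdef\Delta^{z^*}$ and $\Theta\eqdef\ip{r}{\Delta^*}=(R+\norm{\Delta^*}^2)/2$.

\medskip\noindent\emph{First step: the right guesses.}
We have $\norm{\Delta^*}^2\leq2\Theta\leq2\norm{r}\norm{\Delta^*}$ and $\norm{r}\leq2\sqrt T$. Hence $\norm{\Delta^*}\leq4\sqrt T$ and $8\leq\Theta\leq8T$. The integer $D=\lceil\sqrt{2\Theta}\,\rceil$ therefore lies in $\{1,\dots,5T\}$ and satisfies $2\Theta\leq D^2\leq4\Theta$. For this value,
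\begin{equation}\label{eq:theta}
\norm{\Delta^*}\leq D\qquad\text{and}\qquad\frac{\Theta}{8L}\leq\theta\leq\frac{\Theta}{4L}~.
\end{equation}

Next, $\Theta\geq\sqrt R\,\norm{\Delta^*}\geq4L\norm{\Delta^*}$, so that $|r_t\Delta^*_t|\leq2\norm{\Delta^*}\leq\Theta/(2L)$ for all $t$. Let $t_j$ be the first time at which $\sum_{t'\leq t}r_{t'}\Delta^*_{t'}$ reaches $j\Theta/L$. The overshoot is less than $\Theta/(2L)$. Thus $0<t_1<\dots<t_L\leq T$ and
\begin{equation}\label{eq:gain}
2\theta\leq\frac{\Theta}{2L}\leq\ip{r}{\Delta^*}_{I_j}\leq\frac{3\Theta}{2L}\leq12\theta\qquad\text{for all }j\leq L~.
\end{equation}
By \eqref{eq:hash}, the integer $v_j=H_{r\one_{I_j},\theta}(z^*)$ lies in $\{1,\dots,12k\}$.

The trial draws exactly these values of $D$, $(t_j)$ and $(v_j)$ with probability
\begin{equation}\label{eq:guess}
\bigl(5T\cdot T^L(12k)^L\bigr)^{-1}.
\end{equation}
We condition on this event from now on.

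\medskip\noindent\emph{Second step: useful tuples and far tuples.}
Call a tuple $z$ \emph{far on $I_j$} if $\norm{\Delta^z}_{I_j}>KD$. Call it \emph{useful on $I_j$} if it is not far and $\ip{r}{\Delta^z}_{I_j}\geq\theta$. These properties do not depend on the remaining random draws. We record three facts.

\begin{itemize}
\item[(a)] The tuple $z^*$ is useful on every $I_j$, by \eqref{eq:theta} and \eqref{eq:gain}.

\item[(b)] A tuple $z$ that passes test $j$ is either useful or far on $I_j$. Indeed, $H_{r\one_{I_j},\theta}$ takes the same value at $z$ and $z^*$, so \eqref{eq:hash} gives $\ip{r}{\Delta^z}_{I_j}\geq\ip{r}{\Delta^*}_{I_j}-\theta\geq\theta$.

\item[(c)] If $z_j$ is useful on $I_j$, then $e^j$ satisfies the conclusion of the lemma. Indeed, $\lambda K^2D^2=\theta$, so
\[
\norm{r}^2-\norm{r-\lambda e^j}^2\geq2\lambda\theta-\lambda^2K^2D^2=\lambda\theta\geq\frac{\lambda\Theta}{8L}\geq\frac{\lambda R}{16L}=\gamma R~.
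\]
\end{itemize}

\medskip\noindent\emph{Third step: the random equations remove far tuples.}
Fix $j$ and $\beta$. Write $g\eqdef g_{j,\beta}$, $v\eqdef v_{j,\beta}$, $h\eqdef H_{g\one_{I_j},D}$ and $W\eqdef\{-2k+1,\dots,k\}$.

The coordinates of $g$ are independent and centered, with variance at most $1/3$. By Chebyshev's inequality, $|\ip{g}{\Delta^*}_{I_j}|\leq D$ with probability at least $2/3$, and in that case $h(z^*)\in W$ by \eqref{eq:hash}. Since $v$ is uniform on $W$,
\begin{equation}\label{eq:near}
\Prob\bigl(h(z^*)=v\bigr)\geq\frac23\cdot\frac1{3k}\geq\frac1{5k}~.
\end{equation}

Now let $z$ be far on $I_j$, and let $\xi\eqdef\Delta^z\one_{I_j}/\norm{\Delta^z}_{I_j}$. If $h(z)\in W$, then $|\ip{g}{\Delta^z}_{I_j}|\leq2D$ by \eqref{eq:hash}, so $|\ip{g}{\xi}|\leq2/K$. The unrounded version $\bar g$ of $g$ satisfies $\norm{\bar g-g}\leq1/(10K)$, which gives $|\ip{\bar g}{\xi}|\leq2.1/K$. By Lemma~\ref{lem:ball}, this event has probability at most $3/K$. Therefore $\Prob(h(z)=h(z^*)=v)\leq(3/K)/(3k)$, and \eqref{eq:near} yields
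\[
\Prob\bigl(h(z)=v\bigm|h(z^*)=v\bigr)\leq5/K=(5k)^{-L}.
\]

The $b$ random equations of test $j$ are independent. So $z^*$ passes test $j$ with probability at least $(5k)^{-b}$. Given that it does, each far tuple passes with probability at most $(5k)^{-bL}\leq1/(2m)$.

\medskip\noindent\emph{Fourth step: the dichotomy.}
Say that stage $j$ is \emph{alive} if $z^*\in A_j$ and $|A_j|\leq N(2/m)^{j-1}$. Stage $1$ is alive. Condition on tests $1,\dots,j-1$ and suppose that stage $j$ is alive. There are two cases.

\begin{itemize}
\item \emph{At least $|A_j|/m$ tuples of $A_j$ are useful on $I_j$.} By Lemma~\ref{lem:sample}, the tuple $z_j$ is useful with probability at least
\[
\pi\eqdef\frac1{12km(2+\log_2N)}~.
\]
\item \emph{Fewer than $|A_j|/m$ are useful.} By the third step and Markov's inequality, with probability at least $(5k)^{-b}/2$, the tuple $z^*$ passes test $j$ and at most $|A_j|/m$ far tuples of $A_j$ do. By (b), we then have $|A_{j+1}|\leq2|A_j|/m$, so stage $j+1$ is alive.
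\end{itemize}

If stage $L$ is alive, then $|A_L|\leq N^{1/L}\leq m$, and (a) shows that the first case holds. By backward induction on $j$, some $z_j$ is useful with probability at least $\pi\,2^{-L}(5k)^{-bL}$. By minimality of $b$, we have $(5k)^{bL}\leq2m(5k)^L$. After multiplication by \eqref{eq:guess}, the success probability is at least
\[
\Bigl(120\,k\,m^2(2+\log_2N)(120k^2)^L\,T^{L+1}\Bigr)^{-1}\geq\frac1{M_0}~.
\]
Fact (c) concludes the proof.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:sums})]
Let $z^*$ be a best tuple. It is not random, since the data are fixed in advance. Let $R_\ell$ be the positive part of the regret of $w^{(\ell)}$ against $z^*$. Then $R_0\leq T$.

Condition on the randomness of layers $1,\dots,\ell$. This fixes the whole sequence $w^{(\ell)}$, because a layer never uses the layers above it. The sequence $w^{(\ell)}$ is one of those aggregated by layer $\ell+1$, so Lemma~\ref{lem:ewa} always gives
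\[
R_{\ell+1}\leq R_\ell+8\ln M+1~.
\]
If $R_\ell\geq16L^2$, then at least one of the $M_0$ trials succeeds in the sense of Lemma~\ref{lem:trial}, with probability at least $1-1/\mathrm e\geq1/2$. Clipping to $[-1,1]$ does not increase the loss. On that event we thus have
\[
R_{\ell+1}\leq(1-\gamma)R_\ell+8\ln M+1~.
\]
If instead $R_\ell<16L^2$, then $\gamma R_\ell/2\leq1$. In both cases,
\[
\E[R_{\ell+1}]\leq(1-\gamma/2)\,\E[R_\ell]+8\ln M+2\leq(1-\gamma/2)\,\E[R_\ell]+10\ln M~.
\]
It follows that $\E[R_J]\leq T\mathrm e^{-\gamma J/2}+(20/\gamma)\ln M\leq(21/\gamma)\ln M$.

As for the running time, each correction needs one call to the solver. The system passed to Lemma~\ref{lem:sample} has at most $L(b+1)=O(\ln(2N))$ equations. Each equation is built from $kn$ inner products of length at most $T$, between vectors with entries of $O(p+\ln(2T))$ bits. The other operations cost $\mathrm{poly}(p,T,\ln N)$ per correction, and $J=O(\ln(2T))$.
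\end{proof}

\subsection{Competing With Sparse Linear Combinations}\label{sec:sparse}

\begin{corollary}\label{cor:sparse}
For every $\epsilon>0$, there are a constant $C_\epsilon$ and a forecaster with the following properties. For all $d$, $T$, $U$, all $s\leq d$, and all sequences,
\[
\E\left[\sum_{t=1}^T(y_t-\wh y_t)^2\right]\leq\inf_{\bu\in\cB(s,U)}\left\{\sum_{t=1}^T\bigl(y_t-\bu\cdot\bphi(x_t)\bigr)^2+C_\epsilon\bigl(\norm{\bu}_0+1\bigr)\ln(2dTU)\right\}.
\]
Its running time is at most $C_\epsilon\,(3dsTU)^{(1+\epsilon)\lceil s/2\rceil}\,(Tp)^{C_\epsilon}$.
\end{corollary}

The constant $C_\epsilon$ does not depend on $s$, so the corollary also applies when $s$ grows with $d$.

\begin{proof}[Proof (of Corollary~\ref{cor:sparse})]
Let $G$ be the set of multiples of $1/(sT)$ in $[-U,U]$. Call \emph{atoms} the sequences $(c\,\phi_j(x_t))_{t\leq T}$ with $c\in G$ and $j\leq d$. There are at most $3dsTU$ atoms, and the zero sequence is one of them.

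Let $\bu^*$ minimize the cumulative loss over $\cB(s,U)$. Its loss is at most $T$, by comparison with $\bu=0$. Rounding its coordinates toward zero to $G$ changes each prediction by at most $1/T$, and thus the vector of predictions by at most $T^{-1/2}$ in norm. Hence
\begin{equation}\label{eq:grid}
\text{some sum of $s$ atoms has a loss at most that of $\bu^*$ plus $3$.}
\end{equation}

Apply Theorem~\ref{thm:sums} with $k=2$, each list consisting of all sums of $\lceil s/2\rceil$ atoms. Then $n\leq(3dsTU)^{\lceil s/2\rceil}$ and $N=n^2$. Solve $2$-SUM by sorting, and fix $L>4/\epsilon$. The running time is $n^{1+4/L}\,\mathrm{poly}(p,T,\ln n)$. Since $s\leq d$, the expected regret against $\cB(s,U)$ is $O_\epsilon(s\ln(2dTU))$.

Finally, run this forecaster at each sparsity level $1,\dots,s$ and aggregate the $s$ copies by Lemma~\ref{lem:ewa}. This adds $8\ln s+1$ to the regret. The factor $s$ and the powers of $\ln n$ in the running time are absorbed by the slack $\epsilon-4/L$ in the exponent.
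\end{proof}

\begin{proof}[Proof (of the inequality $\alpha(s)\leq\sigma(s)$)]
Let $a>\sigma(s)$. Apply Theorem~\ref{thm:sums} with $k=s$, each list consisting of the $n\leq3dsTU$ atoms. By \eqref{eq:grid}, the bound \eqref{eq:srb} holds with a constant depending only on $s$ and $L$. The running time is $n^{a+2s/L}\,\mathrm{poly}(p,T,\ln n)$. Thus $\alpha(s)\leq a+2s/L$ for every $L$.
\end{proof}

\section{A $k$-SUM Filter From a Sparsity Regret Bound}\label{sec:lower}

We now prove the converse. The forecaster is used as a black box, and its predictions need not be sparse or even linear in the features.

\begin{proposition}\label{prop:filter}
Let $k\geq2$ and $n,\nu\geq1$, and let $q\geq25k^4$ be a power of two. Suppose that, for $d=kn$ and $T=\nu q^2$, a forecaster has expected regret at most $R$ against $\cB(k,k)$ on all sequences, where
\[
0<R\leq\frac{\nu\ln q}{28}~.
\]
Then the procedure of Figure~\ref{fig:filter}, which runs the forecaster $k^\nu$ times, has two properties.
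\begin{enumerate}\itemsep0pt
\item It accepts every solvable $k$-SUM instance modulo $q^\nu$ with probability at least $2/3$.
\item For any lists and a uniform target, it accepts with probability at most $q^{-\nu/8}$.
\end{enumerate}
\end{proposition}

\begin{figure}[ht]
\algbox{
\textbf{Input}: lists $(a_{i,j})_{j\leq n}$ for $i=1,\dots,k$, and a target $\tau$, all in $\Z/q^\nu\Z$.

\smallskip
Let $\cX\eqdef\{1,\dots,\nu\}$. For $x\in\cX$, set $\psi_x(a)\eqdef(a\bmod q^x)/q^x\in[0,1)$ and $\mu_\tau(x)\eqdef\psi_x(\tau)/2$. Let $x_1,\dots,x_T$ be a fixed sequence in which each element of $\cX$ appears $q^2$ times.

\medskip
\textbf{For each} $\kappa\in\{0,\dots,k-1\}^\nu$:
\begin{enumerate}\itemsep0pt
\item Define the $kn$ features $\phi_{i,j}(x)\eqdef\bigl(\psi_x(a_{i,j})-\kappa_x/k\bigr)/2$.
\item Draw independent $y_t\in\{-1,1\}$ with means $\mu_\tau(x_t)$, and run the forecaster on $(x_t,y_t)_{t\leq T}$.
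\item Compute $V_\tau\eqdef\sum_{t=1}^T\bigl([\wh y_t]_{1/2}-\mu_\tau(x_t)\bigr)^2$.
\end{enumerate}
\textbf{Accept} if $V_\tau\leq3R$ in at least one run.}
\caption{The filter built from a forecaster.}\label{fig:filter}
\end{figure}

The next lemma shows that no forecaster is very accurate on more than a tiny fraction of the targets.

\begin{lemma}\label{lem:few}
Fix the lists and $\kappa$, and let $\tau$ be uniform on $\Z/q^\nu\Z$. For every forecaster and every $R>0$,
\[
\Prob(V_\tau\leq3R)\leq\mathrm e^{7R/2}\,(5/q)^{\nu/2}~.
\]
\end{lemma}

\begin{proof}[Proof (of Lemma~\ref{lem:few})]
Condition on the forecaster's randomness. The features do not depend on $\tau$. Hence $f_t\eqdef[\wh y_t]_{1/2}$ is a function of $y_1,\dots,y_{t-1}$, and this function is the same for all targets.

Let $P_\tau$ be the law of $y$ given $\tau$. Let $P^\circ$ be the law on $\{-1,1\}^T$ under which $y_t$ has conditional mean $f_t$, and let $\E^\circ$ be the corresponding expectation. The likelihood ratio $\mathrm dP_\tau/\mathrm dP^\circ$ is $\rho\eqdef\prod_t\rho_t$, where $\rho_t\eqdef(1+y_t\mu_\tau(x_t))/(1+y_tf_t)$. Since $|f_t|\leq1/2$,
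\[
\E^\circ\bigl[\rho_t^2\bigm|y_1,\dots,y_{t-1}\bigr]=1+\frac{(f_t-\mu_\tau(x_t))^2}{1-f_t^2}\leq\exp\Bigl(\tfrac43\bigl(f_t-\mu_\tau(x_t)\bigr)^2\Bigr)~.
\]
Therefore $\E^\circ[\rho^2\mathrm e^{-4V_\tau/3}]\leq1$. By the Cauchy--Schwarz and Markov inequalities,
\begin{equation}\label{eq:cs}
P_\tau(V_\tau\leq3R)^2\leq\mathrm e^{4R}\,P^\circ(V_\tau\leq3R)\leq\mathrm e^{7R}\,\E^\circ\bigl[\mathrm e^{-V_\tau}\bigr]~.
\end{equation}

We now average over $\tau$ for a fixed $y$. Let $\bar f_x$ be the mean of $f_t$ over the $q^2$ rounds where $x_t=x$. By convexity,
\[
V_\tau\geq q^2\sum_{x=1}^\nu\bigl(\mu_\tau(x)-\bar f_x\bigr)^2=\frac14\sum_{x=1}^\nu\bigl(q\psi_x(\tau)-2q\bar f_x\bigr)^2.
\]
Let $\tau_1,\dots,\tau_\nu$ be the base-$q$ digits of $\tau$, starting from the least significant. They are independent and uniform, and $q\psi_x(\tau)-\tau_x$ depends only on $\tau_1,\dots,\tau_{x-1}$. For every real $c$,
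\[
\sum_{i\in\Z}\mathrm e^{-(i+c)^2/4}\leq1+2\sqrt\pi\leq5~.
\]
Integrating out $\tau_\nu,\dots,\tau_1$ in this order shows that the average of $\mathrm e^{-V_\tau}$ over $\tau$ is at most $(5/q)^\nu$. The law $P^\circ$ does not depend on $\tau$, so \eqref{eq:cs} and Jensen's inequality give the result.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:filter})]
Suppose that $a_{1,j_1}+\dots+a_{k,j_k}=\tau$ modulo $q^\nu$. The same identity holds modulo each $q^x$. So there are carries $\kappa_x\in\{0,\dots,k-1\}$ such that
\[
\sum_{i=1}^k\psi_x(a_{i,j_i})=\psi_x(\tau)+\kappa_x\qquad\text{for all }x\in\cX~.
\]
Consider the run with this $\kappa$. Let $\bu\in\cB(k,k)$ be the indicator vector of the $k$ indices $(i,j_i)$. Then $\bu\cdot\bphi=\mu_\tau$. The observation $y_t$ has mean $\mu_\tau(x_t)$ and is independent of $\wh y_t$. Since $|\mu_\tau|\leq1/2$, we get
\[
\E[V_\tau]\leq\E\sum_{t=1}^T\bigl(\wh y_t-\mu_\tau(x_t)\bigr)^2=\E\sum_{t=1}^T\Bigl((y_t-\wh y_t)^2-\bigl(y_t-\bu\cdot\bphi(x_t)\bigr)^2\Bigr)\leq R~.
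\]
The first property follows from Markov's inequality.

For the second, apply Lemma~\ref{lem:few} and a union bound over $\kappa$. As $5k^2\leq\sqrt q$, the acceptance probability is at most
\[
\mathrm e^{7R/2}\,(5k^2/q)^{\nu/2}\leq q^{\nu/8}\,q^{-\nu/4}=q^{-\nu/8}~.\qedhere
\]
\end{proof}

A filter modulo $q^\nu$ is also a filter modulo any multiple of $q^\nu$. Indeed, reduction modulo $q^\nu$ preserves both solvability and the uniformity of the target.

\begin{proof}[Proof (of the inequality $\sigma^*(s)\leq\alpha(s)$)]
Take a forecaster that satisfies \eqref{eq:srb} and runs in time $Cd^a(TUp)^C$, and let $\epsilon>0$. Set $k=U=s$ and $\nu\eqdef\lceil\epsilon\ln n/\ln s\rceil$. Fix a power of two $q\geq25s^4$, independent of $n$, such that $\epsilon\ln q\geq56\,C\ln s$.

Then $T=\nu q^2=O(\ln n)$ and $p=O(\ln n)$. For large $n$, the regret is at most
\[
C\ln(2dTU)\leq2C\ln n\leq\frac{\nu\ln q}{28}~.
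\]
Proposition~\ref{prop:filter} gives a filter modulo $q^\nu=2^{O(\ln n)}$. It makes $s^\nu\leq sn^\epsilon$ runs, each of cost $n^a\,\mathrm{poly}(\ln n)$. Hence $\sigma^*(s)\leq a+\epsilon$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

With slightly longer numbers, the reduction also covers weaker regret bounds.

\begin{corollary}\label{cor:square}
Fix $s\geq2$ and $\eta\in(0,1)$. Suppose that a forecaster runs in time $Cd^a(TUp)^C$ and has expected regret at most $C\ln^{2-\eta}(2dTU)$ against $\cB(s,U)$. Then, for large $n$, there is an $s$-SUM filter modulo $2^{\lceil\log_2^2n\rceil}$ that runs in time $n^{a+o(1)}$.
\end{corollary}

\begin{proof}
Take $k=U=s$, $\nu\eqdef\lceil(\log_2n)^{1-\eta/3}\rceil$ and $q\eqdef2^\nu$. Then $s^\nu$, $T$ and $p$ are all $n^{o(1)}$. The regret is $O(\ln^{2-\eta}n)=o(\nu\ln q)$, so Proposition~\ref{prop:filter} applies. Finally, $q^\nu=2^{\nu^2}$ divides $2^{\lceil\log_2^2n\rceil}$ for large $n$.
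\end{proof}

\section{Application to the Regression Model With Random Design}\label{sec:batch}

Let $(X_1,Y_1),\dots,(X_T,Y_T)$ be independent copies of a pair $(X,Y)\in\cX\times[-1,1]$ with unknown distribution. Set $f(x)\eqdef\E[Y\mid X=x]$ and $\norm{h}_{L^2}^2\eqdef\E[h(X)^2]$. Run the forecaster of Corollary~\ref{cor:sparse} on the sample. Let $\widetilde f_t(x)$ be the prediction it would make at round $t$ if the input were $x$, and set $\wh f_T\eqdef T^{-1}\sum_{t\leq T}\widetilde f_t$. This is the usual online-to-batch conversion \citep{CCG04}.

\begin{corollary}\label{cor:batch}
For every distribution of $(X,Y)$,
\[
\E\Bigl[\norm{f-\wh f_T}_{L^2}^2\Bigr]\leq\inf_{\bu\in\cB(s,U)}\left\{\norm{f-\bu\cdot\bphi}_{L^2}^2+C_\epsilon\,\frac{(\norm{\bu}_0+1)\ln(2dTU)}{T}\right\}.
\]
Evaluating $\wh f_T$ at a point costs at most $T$ times the running time in Corollary~\ref{cor:sparse}.
\end{corollary}

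\begin{proof}
Fix $\bu$. Apply Corollary~\ref{cor:sparse} conditionally on the sample, and then take expectations. The function $\widetilde f_t$ is independent of $(X_t,Y_t)$, so
\[
\E\bigl[(Y_t-\widetilde f_t(X_t))^2-(Y_t-\bu\cdot\bphi(X_t))^2\bigr]=\E\bigl[\norm{f-\widetilde f_t}_{L^2}^2\bigr]-\norm{f-\bu\cdot\bphi}_{L^2}^2~.
\]
Averaging over $t$ and using the convexity of $\norm{\cdot}_{L^2}^2$ gives the result.
\end{proof}

\begin{remark}
The lower bound of Section~\ref{sec:lower} is specific to cumulative guarantees. The designs used to prove $\sigma^*(s)\leq\alpha(s)$ have only $\nu=O(\ln d)$ distinct points. On such a design, averaging the observations at each point has risk $O(\nu/T)=O((\ln d)/T)$, so a sparsity oracle inequality is available in linear time at every sample size. Summing these risks over time gives $\ln d\cdot\ln T$, whereas \eqref{eq:srb} asks for $\ln d+\ln T$. It is this improvement that requires solving $s$-SUM.
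\end{remark}

Several questions remain open.
\begin{itemize}
\item We do not know whether $\sigma^*(s)=\sigma(s)$. Equality would identify $\alpha(s)$ with the exponent of $s$-SUM without any hypothesis.
\item Because the coefficients are discretized, our running time contains a factor $(TU)^{O(s)}$. The exponent of $d$ thus describes the total cost only when $TU=d^{o(1)}$. It would be interesting to remove this factor, and to handle environments that react to the forecaster's random choices.
\item Our lower bounds stop at regret $\ln^{2-\eta}(dT)$. They do not rule out a polynomial-time forecaster whose regret is a higher power of $s\ln(dT)$.
\end{itemize}
The constants in \eqref{eq:params} are also very large, and SumBoost is not meant as a practical method.

\appendix
\section{Tools}

\subsection{Exponential Weighting}

\begin{lemma}\label{lem:ewa}
Let $M$ sequences in $[-1,1]^T$ be revealed online, and let $y\in[-1,1]^T$. There is a deterministic forecaster whose cumulative square loss exceeds that of the best sequence by at most $8\ln M+1$. Its predictions are multiples of $1/(8T)$ in $[-1,1]$, and it runs in time $M\,\mathrm{poly}(p,T,\ln M)$.
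\end{lemma}

\begin{proof}
The exponentially weighted average with learning rate $1/8$ has regret at most $8\ln M$ \citep[Section~3.3]{CL06}. Compute each of its predictions to within $1/(8T)$, and round the result to a multiple of $1/(8T)$ in $[-1,1]$. The prediction moves by at most $1/(4T)$, so the loss of each round changes by at most $1/T$.
\end{proof}

\subsection{A Small-Ball Inequality}

\citet{Ball86} proved that every hyperplane section of a unit cube has volume at most $\sqrt2$. The following is a restatement for the cube $[-1,1]^T$.

\begin{lemma}\label{lem:ball}
If $\bar g$ is uniform on $[-1,1]^T$ and $\norm{\xi}=1$, then $\Prob(|\ip{\bar g}{\xi}|\leq x)\leq\sqrt2\,x$ for all $x\geq0$.
\end{lemma}

\subsection{Sampling With a $k$-SUM Solver}

The next lemma is the isolation argument of \citet{VV86}, with a hash function that is itself additive.

\begin{lemma}\label{lem:sample}
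Let $A$ be the set of tuples that solve a given system of additive integer equations. There is a procedure that makes one call to a $k$-SUM solver, on lists of size $n$, and returns either an element of $A$ or nothing. Each $z\in A$ is returned with probability at least
\[
\frac{1}{12k(2+\log_2N)\,|A|}~.
\]
The bit length of the integers in the call is polynomial in the number of equations, their bit length, and $\ln N$.
\end{lemma}

\begin{proof}
Draw $i\in\{1,\dots,\lceil\log_2N\rceil+1\}$ and set $P\eqdef2^i$. Give each expert of each list an independent uniform mark in $\{0,\dots,P-1\}$, and let $\chi(z)$ be the sum of the marks of $z$. Draw $c\in\{0,\dots,k-1\}$ and append the equation $\chi(z)=cP$ to the system.

Let $S$ bound the absolute values of all terms and right-hand sides. Multiply the successive equations by successive powers of $(k+1)S+1$ and add them. In each equation, the two sides differ by at most $(k+1)S$. The combined equation therefore holds if and only if all the original ones do. It is a $k$-SUM instance. We call the solver and check its answer.

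With probability at least $1/(2+\log_2N)$ we have $2|A|\leq P<4|A|$. Suppose that this is so, and fix $z\in A$. Any two distinct tuples each contain an expert that the other does not. Hence the values of $\chi$ modulo $P$ are uniform and pairwise independent. So $z$ is the only element of $A$ with $\chi(z)\equiv0\pmod P$ with probability at least
\[
\frac1P\Bigl(1-\frac{|A|}{P}\Bigr)\geq\frac1{8|A|}~.
\]
In that case $\chi(z)=cP$ with probability $1/k$. The tuple $z$ is then the unique solution, and the solver finds it with probability at least $2/3$. Multiplying these four probabilities gives the claim.
\end{proof}

\end{document}
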